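# A Note on Inferential Precision: How Many Digits of a Wrong Belief Give the Right One?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a sequential binary test on i.i.d. data with $d$ possible values, run with a misspecified alternative. The true posterior is known not to be a continuous time-homogeneous function of the agent's belief. We show that for almost every misspecified model it is nevertheless such a function from some time on, almost surely, and we find the precision this requires. If log-odds of size $x$ are rounded to within $\varepsilon(x)$, exact eventual recovery is possible if and only if $\int^\infty\varepsilon(x)x^{(d-3)/2}dx<\infty$. Decisions have a different threshold, which at equal error probabilities $\alpha$ is $(d-1)\log_{10}\log(1/\alpha)$ digits to first order. Above it, a rule that sees only the current rounded belief matches Wald's test for the true model to within a bounded expected number of observations. Below it, no such rule improves to first order on the agent's own threshold test. Acting optimally thus takes twice as many digits as knowing the truth.

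## 1 Introduction

Many decisions are made from a reported belief, such as a forecast or a price, by someone who has neither the data nor the earlier reports. If the belief comes from a wrong model, one would like to correct it by a fixed function. Wren (2025) calls a process obtained in this way *path-independent*. He shows, under his standing conditions, that a continuous path-independent link between two posteriors exists only if they agree up to their priors.

That statement concerns every path, however improbable. We ask how much of the truth a path-independent reader can recover on the paths that occur, and how this depends on the number of digits reported. The reader knows both models, but has no data, memory or clock. For finite alphabets we obtain three answers.

1. For almost every model, the true posterior is eventually an exact function of the rounded belief if and only if an explicit integral converges (Theorem 1).
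2. The best path-independent stopping rule passes from the efficiency of the misspecified test to that of Wald's test at a second, finer precision, which depends on both error probabilities (Theorem 2).
3. With a precision exponent below the first threshold, the best correction is a power of the odds, and it leaves a Gaussian error (Proposition 3).

Besides Wren's note, the closest statistical work is Boroumand and Guillén i Fàbregas (2022), who compute error exponents of misspecified threshold tests, including sequential ones. We optimise over all stopping regions for the misspecified statistic and determine when its loss can be avoided. Campbell and Engelund (2026) study when a diffusion posterior is a function of the current time and observation. In the finite-memory testing of Hellman and Cover (1970) the designer chooses how the state is updated, whereas here the agent's model dictates it.

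Our mechanism has known precedents. A sum of rationally independent values determines how often each value occurred. Castellano and Sekatski (2025) use this to bound entropies, and Dolgopyat and Fernando (2023) study such sums through lattices. Decoding integers from one noisy real combination by metric Diophantine approximation is the idea of real interference alignment (Motahari et al. 2009). The contributions here are the sharp thresholds and their converses.

## 2 Setup

### 2.1 Two Beliefs on the Same Data

The data are i.i.d. on $\{1,\dots,d\}$, where $d\ge2$, and we put $k=d-1$. Their law is $\mu_0$ or $\mu_1$. The agent has the right null $\mu_0$ but uses $\nu$ in place of $\mu_1$. The three laws are distinct and strictly positive. We write $P_\lambda$ for i.i.d. sampling from $\lambda$, and $P_j=P_{\mu_j}$.

Let $N_n\in\mathbb Z_+^d$ be the vector of counts after $n$ observations, and put
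$$a_i=\log\frac{\nu_i}{\mu_{0,i}},\qquad b_i=\log\frac{\mu_{1,i}}{\mu_{0,i}},\qquad S_n=a\cdot N_n,\qquad T_n=b\cdot N_n .$$
The agent's belief $\pi_n$ and the true posterior $p_n$ satisfy
$$\operatorname{logit}\pi_n=\operatorname{logit}\pi_0+S_n,\qquad \operatorname{logit}p_n=\operatorname{logit}p_0+T_n .$$
The priors are fixed, so we work with $S_n$ and $T_n$.

With $D$ denoting relative entropy, let $I=D(\mu_1\|\mu_0)$ and $m_j=a\cdot\mu_j$. Then $m_0<0$. We assume throughout that the agent learns the correct outcome, that is,
$$m_1=I-D(\mu_1\|\nu)>0. \tag{1}$$
This replaces Wren's absolute continuity assumption, which for i.i.d. laws would force $\nu=\mu_1$.

The vectors $a,b$ are linearly independent. Indeed $b=\gamma a$ gives $\sum_i\mu_{0,i}e^{\gamma a_i}=1$, so $\gamma\in\{0,1\}$ by strict convexity, and then $\mu_1\in\{\mu_0,\nu\}$.

We use the $\ell^1$ norm, so $|N_n|=n$, and set $A=\max|a_i|$ and $B=\max|b_i|$. Positive constants $c,C$ may depend on the laws and change from line to line.

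### 2.2 Rounding and Eventual Path-Independence

Let $\varepsilon:[0,\infty)\to(0,1]$ be non-increasing. Put $x_0=0$ and $x_{i+1}=x_i+\varepsilon(x_i)$. The *cells* are the intervals $[x_i,x_{i+1})$ and $[-x_{i+1},-x_i)$, so a cell at distance $x$ from the origin has length $\varepsilon(x)$. Write $\langle x\rangle$ for the left endpoint of the cell containing $x$. Reporting $\langle S_n\rangle$ amounts to giving the odds to about $\log_{10}(1/\varepsilon)$ significant digits. Only the report is rounded; the agent updates exactly.

**Definition 1.** A function $f:\mathbb R\to\mathbb R$ is an *eventual correction* if, almost surely under both $P_0$ and $P_1$, we have $T_n=f(S_n)$ for all large $n$.

### 2.3 Path-Independent Decisions

**Definition 2.** For constant $\varepsilon$, an *$\varepsilon$-rule* labels each cell 0, 1 or "continue". It stops at the first time $\tau$ at which $S_n$ lies in a cell labelled 0 or 1, and decides for that label. Given $u>0$ and $w\in(0,\infty]$, let $V(u,w,\varepsilon)$ be the infimum of $E_1\tau$ over $\varepsilon$-rules with
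$$P_0(\text{decide }1)\le e^{-u},\qquad P_1(\text{decide }0)\le e^{-w}. \tag{2}$$

We allow $P_0(\tau=\infty)>0$, so $w=\infty$ covers tests of power one.

### 2.4 Generic Models

For a number $\varepsilon\in(0,1]$ define
$$r(\varepsilon)=\min\{|v|:v\in\mathbb Z^d\setminus\{0\},\ |a\cdot v|\le\varepsilon\}.$$
Let $R(\varepsilon)\in[1,\infty]$ be the least $R$ such that every open interval of length $\varepsilon$ in $[-A-1,A+1]$ contains some $a\cdot v$ with $v\in\mathbb Z^d$ and $|v|\le R$. Thus count vectors closer than $r$ have different reports, while a change of size about $R$ can produce any nearby report.

Call $\nu$ *generic* if for every $\eta>0$ there is $c_\eta>0$ with $|a\cdot v|\ge c_\eta|v|^{-k-\eta}$ for all nonzero $v\in\mathbb Z^d$. "Almost every $\nu$" refers to Lebesgue measure on the simplex, with $\mu_0$ fixed. The following lemma is a form of classical Diophantine transference (Cassels 1957), and is proved in Appendix A.

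**Lemma 1.** *Almost every $\nu$ is generic. For generic $\nu$, as $\varepsilon\to0$,*
$$r(\varepsilon)\ge\varepsilon^{-1/k+o(1)},\qquad R(\varepsilon)\le\varepsilon^{-1/k+o(1)}.$$

## 3 Main Results and Proof

**Theorem 1.** *Fix $\mu_0$ and $\varepsilon(\cdot)$. For almost every $\nu$, and every $\mu_1\ne\nu$ satisfying (1), the following are equivalent.*

*(a) $\displaystyle\int_1^\infty\varepsilon(x)\,x^{k/2-1}\,dx<\infty$.*

*(b) Some eventual correction is constant on every cell.*

*(c) Some eventual correction is locally Lipschitz, with $|f'(x)|=O\big(\sqrt{|x|}/\varepsilon(|x|)\big)$ as $|x|\to\infty$.*

*If (a) fails, then every $f$ with the regularity described in (b) or (c) satisfies*
$$\limsup_{n\to\infty}\frac{|T_n-f(S_n)|}{\sqrt n}=\infty$$
*almost surely under both hypotheses.*

The proof is in Appendix B. Near level $x$ there are about $x^{k/2}$ typical count vectors per unit length, and recovery amounts to keeping them in different cells.

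**Remark 1.** Precision $x^{-k/2}(\log x)^{-1-\eta}$ suffices, and $x^{-k/2}(\log x)^{-1}$ does not. Likewise a continuous correction can have slope $O(x^{d/2}\log^{1+\eta}x)$, but not $O(x^{d/2}\log x)$.

**Remark 2.** In agreement with Wren, no locally bounded $f$ is exact on all paths at all times. Otherwise, rounding large multiples of any $z\in\mathbb R_+^d\cap a^\perp$ would show that $b\cdot z=0$. Such $z$ span $a^\perp$, so $b$ would be proportional to $a$.

However, under (a) a continuous $f$ can be exact *at all times* with probability arbitrarily close to one. It suffices to add the finitely many $N$ with $|N|\le n_0$ to the interpolation nodes in Appendix B.

For individual models, the critical exponent is also determined. Let $\omega\in[0,\infty]$ be the infimum of the $t\ge0$ for which some $c>0$ satisfies $|a\cdot v|\ge c|v|^{-t}$ for all $v\in\mathbb Z^d$ with $b\cdot v\ne0$.

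**Proposition 1.** *Let $\varepsilon(x)=(1+x)^{-s}$ with $s>0$. For every triple of laws as in Section 2.1, statement (b) holds if $s>\omega/2$ and fails if $s<\omega/2$.*

This is also proved in Appendix B. We now turn to decisions.

**Theorem 2.** *Take any triple of laws as in Section 2.1. Let $u\to\infty$, $w/\log u\to\infty$ and $\varepsilon\to0$, and put $\bar w=\min(u,w)$.*

*(i) If $r(\varepsilon)/\sqrt{u\bar w}\to\infty$, then*
$$V(u,w,\varepsilon)=\frac{u}{D(\mu_1\|\mu_0)}+O(1).$$

*(ii) If $R(\varepsilon)/\sqrt{u\bar w}\to0$, then*
$$V(u,w,\varepsilon)=\frac{(1+o(1))\,u}{D(\mu_1\|\mu_0)-D(\mu_1\|\nu)}.$$

*In particular, for generic $\nu$ and $\varepsilon=(u\bar w)^{-s}$, case (i) holds when $s>k/2$, and case (ii) when $0<s<k/2$.*

The value in (i) is Wald's bound for tests with access to all the data. The value in (ii) is that of the agent's threshold test. The proof is in Appendix C. Part (i) encodes a truncated Wald test in the cells. Part (ii) steers the data, at negligible cost, into any prescribed stopping cell.

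**Remark 3.** Suppose the ratios $\nu_i/\mu_{0,i}$ are rational and multiplicatively independent. Baker (1975, Theorem 3.1) gives $|a\cdot v|\ge c|v|^{-t}$ for some finite $t$ and all $v\ne0$. Hence $\omega<\infty$, and $O(\log u)$ digits suffice for case (i).

For example, test a fair coin against a true heads probability of $0.6$, which the agent takes to be $2/3$. The agent's threshold test needs about $95.9u$ tosses. A path-independent rule reading the same belief needs about $49.7u$.

**Remark 4.** Theorem 2 leaves open the critical exponent $s=k/2$ and the range $w=O(\log u)$. We do not treat dependent data or infinite alphabets.

## 4 Implications for Inference-adapted Decisions

Write $\alpha=e^{-u}\le\beta=e^{-w}$. For generic $\nu$, the critical number of digits in Theorem 2 is, to first order,
$$\frac{d-1}{2}\Big(\log_{10}\log\frac1\alpha+\log_{10}\log\frac1\beta\Big).$$
The first term is what Theorem 1 requires to track the true posterior at levels of order $u$. The second pays for unlikely paths. A rule may accept the null when it sees a report that is atypical under $\mu_1$, but it can discard only probability $\beta$ in this way. When $\alpha=\beta$ the two terms are equal. Between the two thresholds the reader can then track the true posterior on almost every path, and still cannot stop sooner to first order.

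The complexity of an efficient rule can also be measured without any grid.

**Proposition 2.** *Let $\nu$ be generic. Consider $\tau=\inf\{n:S_n\in\mathcal A\}$, where $\mathcal A$ is a union of at most $J\ge1$ intervals, possibly degenerate, and $P_0(\tau<\infty)\le e^{-u}$. As $u\to\infty$, the infimum of $E_1\tau$ is asymptotic to $u/m_1$ if $J/u^{k/2}\to0$, and to $u/I$ if $J/u^{k/2}\to\infty$.*

The proof is in Appendix C.

## 5 Implications for Inferential Error

Wren splits inferential error into a prior bias and a path-dependent remainder. Theorem 1 shows that at high precision the remainder eventually becomes path-independent. At low precision we can identify the part that no correction removes. Put
$$\kappa_j=\frac{b\cdot\mu_j}{m_j},\qquad \sigma_j^2=\sum_i\mu_{j,i}(b_i-\kappa_ja_i)^2>0,$$
so that
$$\operatorname{logit}p_n-\operatorname{logit}\pi_n=(\operatorname{logit}p_0-\operatorname{logit}\pi_0)+(\kappa_j-1)S_n+(T_n-\kappa_jS_n).$$
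Under $P_j$ the last term is a centred random walk with step variance $\sigma_j^2$. The next result averages over time, since a function tuned to a single $n$ would in effect have a clock.

**Proposition 3.** *Let $\nu$ be generic and $\varepsilon(x)=(1+x)^{-s}$ with $0\le s<k/2$. For $j\in\{0,1\}$ and $t>0$,*
$$\lim_{M\to\infty}\ \sup_g\ \frac1M\sum_{n=M+1}^{2M}P_j\Big(|T_n-g(\langle S_n\rangle)|\le t\sigma_j\sqrt n\Big)=2\Phi(t)-1,$$
*where $\Phi$ is the standard normal distribution function. The limit is attained, for both $j$ and all $t$, by $g(x)=\kappa_1x$ on $x\ge0$ and $g(x)=\kappa_0x$ on $x<0$.*

The proof is in Appendix D. The best coarse correction therefore raises the likelihood ratio to one power above the prior and to another below it. The exponent $\kappa_1=I/m_1>1$ is also the ratio of the two sample sizes in Theorem 2.

## Appendix A: Standard Estimates and Proof of Lemma 1

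Let $Z_j(v)=v-(a\cdot v)\mu_j/m_j$, the projection onto $a^\perp$ along $\mu_j$. Then
$$|v|\le|Z_j(v)|+|a\cdot v|/|m_j|. \tag{3}$$
Under $P_j$, the walk $Z_j(N_n)$ is centred and has bounded steps. The inequalities of Hoeffding (1963) give, for $M\ge1$,
$$P_j\Big(\max_{n\le M}|Z_j(N_n)|\ge x\Big)\le Ce^{-cx^2/M}, \tag{4}$$
$$P_j\big(S_n/m_j\le n/2\text{ for some }n\ge M\big)\le Ce^{-cM}. \tag{5}$$
Estimate (5) also holds for $T_n/I$ under $P_1$.

We use two further standard facts.

- *Ville's inequality.* The processes $S_n,T_n$ under $P_0$, and $-T_n$ under $P_1$, ever reach $x>0$ with probability at most $e^{-x}$.
- *The local limit theorem.* Uniformly over $N\in\mathbb Z_+^d$ with $|N|=n$,
$$n^{k/2}P_j(N_n=N)=\varphi_j\big((N-n\mu_j)/\sqrt n\big)+o(1), \tag{6}$$
where $\varphi_j$ is a positive Gaussian function on the vectors with coordinate sum zero.

**Proof of Lemma 1.** Discard the null set where $a_d=0$, and put $\xi=(a_1,\dots,a_k)/a_d$. For $v=(h,v_d)$ let
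$$\ell_\xi(v)=\xi\cdot h+v_d=a\cdot v/a_d .$$
As $\nu$ varies, $a$ ranges over the hypersurface $\sum_i\mu_{0,i}e^{a_i}=1$, whose normal at $a$ is $\nu$. Since $a\cdot\nu=D(\nu\|\mu_0)>0$, the radial direction is transversal to it. So $\nu\mapsto\xi$ is a local diffeomorphism, and a property of almost every $\xi$ holds for almost every $\nu$.

For a bounded cube $Q\subset\mathbb R^k$, $v\ne0$ and $t>0$,
$$\operatorname{Leb}\{\xi\in Q:|\ell_\xi(v)|\le t\}\le C_Q\,t/|v|. \tag{7}$$
If $|h|\ge c_Q|v|$, this is the volume bound for a slab. Otherwise, for $c_Q$ small, $|\ell_\xi(v)|\ge|v|/2$ on $Q$, and (7) is immediate.

Take $t=|v|^{-k-\eta}$ and sum over $v$. By Borel–Cantelli, almost every $\xi$ admits only finitely many solutions. Almost every $\xi$ also has $\ell_\xi(v)\ne0$ for all $v\ne0$. Thus almost every $\nu$ is generic.

Now let $\nu$ be generic. The bound on $r$ follows from the definition. For $H\ge1$ and $0<\eta<1$, the lattice
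$$\{(h/H,\ H^k\ell_\xi(v)):v\in\mathbb Z^d\}$$
has covolume one. A nonzero member of norm at most one has $|v|\le CH$, so its last coordinate has size at least $cH^{-\eta}$.

By Minkowski's second theorem the product of the successive minima is bounded. The last minimum, and hence the covering radius, is therefore at most $CH^{k\eta}$. Approximating $(0,H^kx/a_d)$, for $|x|\le A+1$, gives $v$ with
$$|v|\le CH^{1+k\eta},\qquad|a\cdot v-x|\le CH^{-k+k\eta}.$$
As $\eta$ is arbitrary, the bound on $R$ follows. ∎

## Appendix B: Proofs of Theorem 1 and Proposition 1

### B.1 The convergent case

Assume (a). Put $\varepsilon_i=\varepsilon(2^{i-1})$. By monotonicity, $\sum_i\varepsilon_i2^{ik/2}<\infty$ and $\varepsilon(x)=O(x^{-k/2})$. Define
$$r_i=\min\big\{|v|:v\in\mathbb Z^d\setminus\{0\},\ |a\cdot v|\le\varepsilon_i(1+2^{-i/2}|v|)\big\}.$$
We claim that for almost every $\nu$,
$$\sum_ie^{-cr_i^2/2^i}<\infty\quad\text{for every }c>0. \tag{8}$$
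If $|a_d|\ge1/M$, the $i$th term is at most
$$\sum_{v\ne0}e^{-c|v|^2/2^i}\,\mathbf 1\big\{|\ell_\xi(v)|\le M\varepsilon_i(1+2^{-i/2}|v|)\big\}.$$
By (7), the integral of this over a cube is at most
$$C\varepsilon_i\sum_{v\ne0}e^{-c|v|^2/2^i}\big(|v|^{-1}+2^{-i/2}\big)\le C\varepsilon_i2^{ik/2},$$
which is summable in $i$. Countably many choices of the cube, $M$ and $c$ prove (8).

Let $\theta=\min(1,|m_0|/2,m_1/2)$, and choose $i_0\ge2$ with $\varepsilon_{i_0}\le\theta$. Let $\mathcal G_j$ consist of the $N\in\mathbb Z_+^d$ such that $a\cdot N$ has the sign of $m_j$ and, for some $i\ge i_0$,
$$2^i\le|a\cdot N|<2^{i+1},\qquad|Z_j(N)|<\tfrac14\min(r_{i-1},r_i,2^i).$$
Under $P_j$ we have $S_n/n\to m_j$. So for large $i$, the $i$th range of levels is visited only at times $n\le C2^i$. By (4), (8) and Borel–Cantelli, $N_n\in\mathcal G_j$ for all large $n$, almost surely.

Take distinct $N,N'\in\mathcal G_j$ with $x=|a\cdot N|\le|a\cdot N'|$ and $2^i\le x<2^{i+1}$. Put $v=N'-N$. The cell containing $a\cdot N$ has length at most $\varepsilon_i\le\theta$. There are two cases.

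- If $|a\cdot v|\le\theta$, then $N'$ lies in range $i$ or $i+1$, and (3) gives $|v|<r_i/2+1/2\le r_i$. Hence $|a\cdot v|>\varepsilon_i(1+2^{-i/2}|v|)$. The two cells differ, and $|v|/|a\cdot v|\le\sqrt x/\varepsilon(x)$.
- If $|a\cdot v|>\theta$, the two cells again differ. Now (3) gives $|v|\le C(x+|a\cdot v|)$, so $|v|/|a\cdot v|\le Cx\le C\sqrt x/\varepsilon(x)$.

Each cell therefore contains $a\cdot N$ for at most one $N\in\mathcal G_0\cup\mathcal G_1$. Giving that cell the value $b\cdot N$ proves (b). Linear interpolation between the points $(a\cdot N,b\cdot N)$ proves (c), since $|b\cdot v|\le B|v|$ and $\sqrt x/\varepsilon(x)$ increases.

### B.2 The divergent case

Assume that (a) fails. We first prove a directional form of the Khintchine–Groshev theorem. For almost every $\nu$, and every $b$ not proportional to $a$, there are $c>0$ and infinitely many $v\in\mathbb Z^d$ with
$$|a\cdot v|\le\tfrac14\varepsilon(|v|^2),\qquad|b\cdot v|\ge c|v|. \tag{9}$$

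For an integer $M\ge1$ put $\psi(t)=\varepsilon(Mt^2)/(2M)$. This is non-increasing, and $\sum_tt^{k-1}\psi(t)=\infty$. Let $U\subset\mathbb R^k$ be a nonempty open cone inside an open half-space. Then almost every $\xi$ satisfies
$$\operatorname{dist}(\xi\cdot h,\mathbb Z)\le\psi(|h|)\quad\text{for infinitely many }h\in U\cap\mathbb Z^k. \tag{10}$$
For $k=1$ this is Khintchine's theorem (Cassels 1957, Chapter VII).

For $k\ge2$, distinct primitive vectors $h\in U$ are linearly independent. For uniform $\xi\in[0,1]^k$, the variables $\xi\cdot h\bmod1$ are therefore uniform and pairwise independent. Primitive vectors have positive density in $U$, so the probabilities $2\psi(|h|)$ have infinite sum. The Borel–Cantelli lemma for pairwise independent events, with periodicity in $\xi$, gives (10).

Take $\xi$ satisfying (10) for all $M$ and for a countable base of cones. Given $b$, the vector $b'=(b_i-b_d\xi_i)_{i\le k}$ is nonzero, and
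$$b\cdot v=b'\cdot h+b_d\ell_\xi(v).$$
Choose a cone on which $|b'\cdot h|\ge c|h|$. For $h$ as in (10), choose $v_d$ to minimise $|\ell_\xi(v)|$. Then $|v|\le C_\xi|h|$, and $M\ge\max(C_\xi^2,2|a_d|)$ yields (9) for large $h$.

Now fix $j$, a function $f$ of either kind, and $K>\sqrt{2A}$. For a long vector $v$ satisfying (9), let
$$n=\lfloor|v|^2/K^2\rfloor,\qquad\mathcal B=\{N\in\mathbb Z_+^d:|N|=n,\ |N-n\mu_j|\le\sqrt n\}.$$
The set $\mathcal B$ has at least $cn^{k/2}$ elements. For $N\in\mathcal B$, the three vectors $N,N+v,N+2v$ lie in $\mathbb Z_+^d$. Their $a$-values have size at most $2An\le|v|^2$, and the cells there have length at least $\varepsilon(|v|^2)$. By (9), two consecutive ones share a cell.

At these two, the values of $f$ are equal in case (b). In case (c) they differ by at most
$$C\sqrt n\,|a\cdot v|/\varepsilon(|v|^2)\le C\sqrt n,$$
with $C$ independent of $K$. Their $b$-values differ by at least $cK\sqrt n$. So one of the three vectors, say $N'$, satisfies
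$$|b\cdot N'-f(a\cdot N')|\ge\tfrac12(cK-C)\sqrt n. \tag{11}$$

Hence for some $l\in\{0,1,2\}$, at least a third of $\mathcal B+lv$ satisfies (11). These vectors have a common norm $n'=n+O(K\sqrt n)$, and by (6) each has probability at least $c_Kn^{-k/2}$. So $N_{n'}$ satisfies (11) with probability bounded away from zero, along a sequence $n'\to\infty$.

The limsup in Theorem 1 is therefore at least $(cK-C)/2$ with positive probability. That event is invariant under finite permutations of the data, so it has probability one by the Hewitt–Savage law. Let $K\to\infty$. ∎

### B.3 Proof of Proposition 1

If $s>\omega/2$, choose $t>\omega$ and $\eta>0$ with $(1/2+\eta)t<s$. By (4) and (5), under $P_j$ the counts eventually satisfy $|Z_j(N)|\le|a\cdot N|^{1/2+\eta}$, with $a\cdot N$ of the sign of $m_j$. Two such vectors in a cell at distance $x$ differ by some $v$ with
$$|v|\le Cx^{1/2+\eta},\qquad|a\cdot v|\le x^{-s}.$$
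For large $x$ this forces $b\cdot v=0$. So the cell determines $b\cdot N$.

If $s<\omega/2$, there are arbitrarily long $v$ with $b\cdot v\ne0$ and $|a\cdot v|\le\varepsilon(|v|^2)/4$. (If some $v$ has $a\cdot v=0\ne b\cdot v$, use its multiples.) For $f$ constant on cells, the three-point argument of B.2 then applies with (11) replaced by $b\cdot N'\ne f(a\cdot N')$. It shows that $T_n\ne f(S_n)$ infinitely often, almost surely. ∎

## Appendix C: Proofs of Theorem 2 and Proposition 2

### C.1 Part (i)

The information inequality of Wald (1945) shows that any sequential test satisfying (2) has
$$I\,E_1\tau\ge(1-e^{-w})u-\log2=u-O(1).$$
It remains to construct rules. Below, $K$ is a large fixed constant.

*The case $w\le u$.* Stop when $N_n$ first leaves
$$\mathcal C=\big\{N\in\mathbb Z_+^d:\ -w-1<b\cdot N<u,\ \ |N|<Ku,\ \ |Z_1(N)|<K\sqrt{uw}\big\},$$
and decide 1 exactly when $T_n\ge u$ at that time. Ville's inequality gives $P_0(\text{decide }1)\le e^{-u}$. Together with (4) and (5), it also gives
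$$P_1(\text{decide }0)\le e^{-w-1}+Ce^{-cKu}+Ce^{-cKw}\le e^{-w}.$$

Up to stopping, the counts lie in $\mathcal C$ or one step from it. By (3), two such vectors in the same cell are at distance at most $2K\sqrt{uw}+C<r(\varepsilon)$, so they coincide. The test is therefore an $\varepsilon$-rule. It stops by the time $T_n$ reaches $u$, so Wald's identity gives $E_1\tau\le(u+B)/I$.

*The case $w>u$.* Put $u'=u+\log3$. Label no cell 0, and label a cell 1 in two situations:

- it is contained in $[u',\infty)$;
- it is contained in $[0,\infty)$ and contains $a\cdot N$ for some $N\in\mathbb Z_+^d$ with $|N|\le Ku$ and $b\cdot N\ge u'$.

Since $r(\varepsilon)>2Ku$, vectors with $|N|\le Ku$ occupy different cells. Stopping therefore requires $\sup S_n\ge u'$, or $\sup T_n\ge u'$, or $S_n\ge0$ for some $n>Ku$. By Ville's inequality and (5), each of these has $P_0$-probability at most $e^{-u}/3$.

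Let $\tau_T$ be the first time $T_n\ge u'$, and $\tau_S$ the first time $S_n\ge u'+1$. Always $\tau\le\tau_S$. Moreover $\tau\le\tau_T$ unless $\tau_T>Ku$ or $S_{\tau_T}<0$. Since $\tau_T\ge u/B$, this exception has $P_1$-probability at most $Ce^{-cu}$ by (5). Also $E_1\tau_S^2=O(u^2)$. By Cauchy–Schwarz,
$$E_1\tau\le E_1\tau_T+o(1)\le u/I+O(1).\qquad∎$$

### C.2 Steering into a cell

**Lemma 2.** *Let $\lambda$ be a strictly positive law with $a\cdot\lambda>0$. There are $c,C>0$ with the following property. If $\varepsilon\le c$, $y\ge C$ and $R(\varepsilon)\le cy$, then*
$$P_\lambda\big(S\text{ first leaves }[0,y)\text{ at a point of }(y,y+\varepsilon)\big)\ge y^{-C}e^{-CR(\varepsilon)^2/y}.$$

*Proof.* Write $m=a\cdot\lambda$ and $R=R(\varepsilon)$. Fix a letter $i$ with $a_i>0$, and assume $\varepsilon\le a_i$. Let $t\ge2$ be an integer multiple of $a_i$, to be chosen depending only on $a$ and $\lambda$.

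Round $(y-2t)\lambda/m$ to an integer vector. Adjust its $i$th coordinate by a bounded amount, so that its $a$-value is within $A$ of $y-2t$. The definition of $R$ then supplies $N\in\mathbb Z^d$ with
$$a\cdot N\in(y-2t,\ y-2t+\varepsilon),\qquad|N-(y-2t)\lambda/m|\le CR.$$
For $R/y$ small and $y$ large, $N$ has positive entries, $n:=|N|$ is comparable to $y$, and $a\cdot N\ge mn/2$. Also $|N-n\lambda|\le CR$. The type bound (Cover and Thomas 2006, Theorem 11.1.4) and the inequality $D\le\chi^2$ give
$$P_\lambda(N_n=N)\ge(n+1)^{-d}e^{-nD(N/n\|\lambda)}\ge y^{-C}e^{-CR^2/y}.$$

Given $N_n=N$, the letters are in uniformly random order. By Hoeffding's inequality for sampling without replacement, each of the events $S_l\le-t/2$ and $S_n-S_{n-l}\le-t/2$ has conditional probability at most
$$\exp\Big(-\frac{(t/2+lm/2)^2}{2lA^2}\Big)\le e^{-c(t+l)}.$$
Choose $t$ so that these bounds sum to at most $1/2$. With conditional probability at least $1/2$, all partial sums then lie in $(-t/2,\ a\cdot N+t/2)$.

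Put $t/a_i$ copies of the letter $i$ before such a word, and as many after it. This costs a constant factor in probability. The middle of the resulting path lies in $(t/2,\ y-t/2+\varepsilon)\subset[0,y)$. The final run climbs to a point of $(y,y+\varepsilon)$, and its preceding value is below $y$ because $\varepsilon\le a_i$. ∎

### C.3 Part (ii)

Labelling 1 just the cells contained in $[u,\infty)$ satisfies (2), and gives $E_1\tau\le(u+1+A)/m_1$.

For the converse, take any $\varepsilon$-rule satisfying (2). All estimates below are uniform in the rule. Fix $\eta\in(0,1/3)$ so small that $n_1=\lceil6\eta u/m_1\rceil$ satisfies $Bn_1\le u/2$ for large $u$. Any event $E$ determined by the first $n_1$ observations satisfies
$$P_1(E)\le e^{Bn_1}P_0(E). \tag{12}$$

*Step 1: stopping at a low level is rare.* Under $P_1$, deciding 0 has probability at most $e^{-w}$. Deciding 1 by time $n_1$ has probability at most $e^{-u/2}$, by (12). Being at or below $3\eta u$ after time $n_1$ is controlled by (5). Hence
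$$P_1(\tau<\infty,\ S_\tau\le3\eta u)\le\Delta:=e^{-w}+e^{-u/2}+Ce^{-c\eta u}. \tag{13}$$
For large $u$ we have $\Delta\le e^{-c_\eta\bar w}$.

Let $[y,y+\varepsilon)$ be the lowest stopping cell with $y\ge\eta u$, and set $y=\infty$ if there is none. We show that $y\ge(1-C\eta)u$. For this we may assume $y\le u$.

Our hypotheses give $\log u=o(\bar w)$ and $R(\varepsilon)^2/u=o(\bar w)$. So Lemma 2 applies uniformly to targets in $[\eta u/2,u]$, with lower bound $e^{-o(\bar w)}$.

*Step 2: this cell is labelled 1.* By Lemma 2 with $\lambda=\mu_1$, the unstopped walk first leaves $[0,y)$ into the cell with probability greater than $2\Delta$. On that event the rule stops either in the cell or below $\eta u+\varepsilon$. By (13), it stops in the cell with probability greater than $\Delta$.

Since $\Delta\ge e^{-w}$, the label must be 1. By (13) again, $y+\varepsilon>3\eta u$.

*Step 3: the null can reach this cell.* Let $\tau'$ be the first time $S_n\ge2\eta u$, and let
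$$F=\{\tau'\le n_1,\ \tau>\tau'\}.$$
By (5) and (13), $P_1(F)\to1$. So (12) gives $P_0(F)\ge\frac12e^{-Bn_1}$.

On $F$ we have $y-S_{\tau'}\in[\eta u/2,u]$, and no stopping cell meets $[S_{\tau'},y)$. Apply Lemma 2 with $\lambda=\nu$. The continuations that first leave $[S_{\tau'},y)$ into our cell have $P_\nu$-probability at least $e^{-o(u)}$. Each raises $S$ by at most $y$, so its $P_0$-probability is at least $e^{-y}$ times its $P_\nu$-probability. Each leads to decision 1. By the strong Markov property,
$$e^{-u}\ge\tfrac12e^{-Bn_1-y-o(u)}.$$
Thus $y\ge(1-C\eta)u$ for large $u$, with $C$ independent of $\eta$.

*Step 4: conclusion.* There is no stopping cell between $\eta u+\varepsilon$ and $(1-C\eta)u$. By (13), with $P_1$-probability tending to one the rule does not stop before $S$ reaches $(1-C\eta)u$. The law of large numbers gives $E_1\tau\ge(1-C\eta-o(1))u/m_1$. Let $\eta\to0$.

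The last assertion of Theorem 2 follows from Lemma 1. ∎

### C.4 Proof of Proposition 2

The half-line $[u,\infty)$ and Wald's bound show that the infimum always lies between $u/I-O(1)$ and $u/m_1+O(1)$.

Suppose $J=o(u^{k/2})$. Fix a small $\eta>0$ and put $\varepsilon=u^{-3k/4}$. By Lemma 1, $R(\varepsilon)=o(u)$ and $r(\varepsilon)/u^{2/3}\to\infty$.

The set $\mathcal A\cap[\eta u,(1-\eta)u]$ contains no open interval of length $\varepsilon$. Otherwise Lemma 2 with $\lambda=\nu$ would give $P_0(\tau<\infty)\ge e^{-(1-\eta)u-o(u)}$. By (3), each of its components therefore contains $a\cdot N$ for at most one $N$ with $|Z_1(N)|\le u^{2/3}$. Such an $N$ has $|N|\ge\eta u/A$, so by (6) it is visited with probability $O(u^{-k/2})$.

With (4), it follows that the rule stops in this range before time $u/m_1$ with $P_1$-probability $o(1)$. Step 1 of C.3, which does not use the grid, handles lower levels. Hence $E_1\tau\ge(1-\eta-o(1))u/m_1$.

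Suppose instead that $J/u^{k/2}\to\infty$. Put $n=\lceil u/I+u^{2/3}\rceil$ and
$$\mathcal A=[u+\log2,\infty)\ \cup\ \{a\cdot N:N\in\mathbb Z_+^d,\ |N|=n,\ |N-n\mu_1|\le K\sqrt n\}.$$
Let $K\to\infty$ so slowly that there are fewer than $J$ such vectors $N$, and all have $b\cdot N\ge u+\log2$. Since $v\mapsto a\cdot v$ is injective on $\mathbb Z^d$, stopping requires $S$ or $T$ to reach $u+\log2$. Thus $P_0(\tau<\infty)\le e^{-u}$. Finally $P_1(\tau>n)\to0$ and $E_1\tau^2=O(u^2)$, so $E_1\tau\le n+o(u)$. ∎

## Appendix D: Proof of Proposition 3

The stated $g$ attains the limit by the central limit theorem, since $S_n$ eventually has the sign of $m_j$. For the upper bound, we smooth the counts in a way that rarely changes the report.

Let $n$ be uniform on $\{M+1,\dots,2M\}$, independent of the data. Choose $s<s'<k/2$ and put $\varepsilon'=M^{-s'}$, so that $R(\varepsilon')=o(\sqrt M)$. For each $z\in[0,1)^d$, choose $v(z)\in\mathbb Z^d$ measurably with
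$$|a\cdot(z-v(z))|\le\varepsilon',\qquad|v(z)|\le R(\varepsilon')+C.$$
The set $\mathcal D=\{z-v(z):z\in[0,1)^d\}$ is a fundamental domain for $\mathbb Z^d$.

Let $X=N_n+\zeta$, with $\zeta$ independent and uniform on $\mathcal D$. The density of $X$ at $z$ is $P_j(N_n=[z])$, where $[z]$ is the lattice point with $z-[z]\in\mathcal D$. Note that $[z]=z+o(\sqrt M)$ uniformly.

Write $X=MU\mu_j+\sqrt M\,Y$ with $Y\in a^\perp$. The density of $(U,Y)$ at $(x,y)$ is a fixed constant times
$$M^{1+k/2}\,P_j\big(N_n=[Mx\mu_j+\sqrt M\,y]\big).$$
By (6), these densities are uniformly bounded and converge whenever $x\notin\{1,2\}$.

By the law of large numbers and the central limit theorem, $(U,Y)$ converges in law to $(U_*,\sqrt{U_*}\,G)$. Here $U_*$ is uniform on $[1,2]$ and $G$ is an independent centred Gaussian vector. Since $b\cdot Z_j(v)=(b-\kappa_ja)\cdot v$, the variance of $b\cdot G$ is $\sigma_j^2$. By dominated convergence on compact sets, the limit of the densities is the density of this law. Scheffé's lemma then gives convergence in total variation.

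In particular, $a\cdot X=Mm_jU$ is asymptotically uniform in total variation, on a range where cells have length at least $cM^{-s}\gg\varepsilon'$. Hence $\langle S_n\rangle=\langle Mm_jU\rangle$ with probability tending to one. Also $n/M-U\to0$ in probability, and
$$T_n=\kappa_jMm_jU+\sqrt M\,b\cdot Y+o(\sqrt M).$$

Fix $\eta>0$. Outside an event of probability $o(1)$ that does not depend on $g$, the event in Proposition 3 implies
$$|b\cdot Y-\tilde g(U)|\le(t+\eta)\sigma_j\sqrt U$$
for a measurable $\tilde g$ determined by $g$ and $M$. Under the limit law this has probability at most $2\Phi(t+\eta)-1$, because among intervals of a given length the centred one has the largest Gaussian mass. Convergence in total variation makes the bound uniform in $g$. Let $\eta\to0$. ∎
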